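\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal D}

\title{The cascade of phase transitions in RBM training\\ from one scalar equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachtis, Biroli, Decelle and Seoane found that a Restricted Boltzmann Machine (RBM) trained on Mattis or Hopfield data learns through successive second-order phase transitions. We give a short proof of this result. We first write the data as a product of Curie--Weiss magnets. On machines of the same product form, training reduces exactly to one scalar equation per magnet, which drives its inverse temperature through the critical value. We then show that the exact likelihood flow stays close to product form when started from generic small weights. This gives the growth rates, both transition times, the splitting into two and then four lumps, the mean-field exponents and the recovery of the patterns. The proof uses Stirling's formula and elementary differential inequalities.
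\end{abstract}

\section{Introduction}

Generative models tend to learn the coarse structure of a dataset before its details. For energy-based models, a precise version of this observation was obtained in~\cite{BBDS}. There, an RBM with Gaussian hidden units is trained on a Hopfield model with one pattern, or with two correlated patterns. The weights grow exponentially along the principal directions of the data. The learned measure splits in two at a first critical time and, with two patterns, splits again at a later one. The derivation is at the level of theoretical physics. It evaluates correlation matrices by saddle points and imports the Hopfield phase diagram from~\cite{TC}. The second transition is computed for a symmetric initial condition, and the generic case is asserted.

The main contribution of this note is a simpler argument that is also a complete proof. Theorem~\ref{thm} is our formal statement of the result of~\cite[Section~4]{BBDS}. We follow the effective inverse temperatures of the machine, and then both transitions are the same event: the solution of a scalar equation crosses the value~$1$. The symmetric case takes one paragraph and needs no Hopfield phase diagram. For generic weights, the main additional task is to show that one coupling constant stays small, which follows from the sign of its derivative.

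\section{Related work}

Mode-by-mode learning from small weights is well known for linear networks and matrix factorization~\cite{Saxe,LLL}. For RBMs it was described through the singular values of the weights in~\cite{DFF}. The closest work is~\cite{BBDS}, from which we take the model, the predictions and the idea of projecting on the principal directions. We know of no earlier rigorous proof for this model. Xu, Krzakala and Zdeborov\'a~\cite{XKZ} obtain rigorous training asymptotics, and observe a cascade, for spiked covariance data with spikes of order one. Cascades in spherical machines are derived by dynamical mean-field theory in~\cite{TCMF}. Khoo and Pan~\cite{KP} treat Curie--Weiss targets with many hidden units and a different training objective.

Our static ingredients are classical. The link between these RBMs and Hopfield models is discussed in~\cite{BBSC}. The factorization of the two-pattern model is visible in the equations of~\cite{TC} and in the symmetric computation of~\cite{BBDS}. Coupled Curie--Weiss blocks are studied in~\cite{BRS,KLSS}. The bound on the speed of a gradient flow in Section~\ref{sec:lumps} is a standard device~\cite{Brezis}. We prove everything that the theorem needs, apart from calculus facts about $m=\tanh(gm)$.

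\section{Definition of the model}

The machine has visible spins $v\in\{\pm1\}^N$ and hidden units $h\in\mathbb R^K$, with $K\in\{1,2\}$. Its weight matrix $W$ has rows $w_i\in\mathbb R^K$, and we put $\|W\|^2=N^{-1}\sum_i|w_i|^2$. Its law is
\[
P_W(v,h)\propto e^{\sum_i v_i\,w_i\cdot h-N|h|^2/2},\qquad
P_W(v)=Z^{-1}e^{|W^\top v|^2/2N},
\]
with averages $\mean{\cdot}$. Given $h$, the spins are independent with means $\tanh(w_i\cdot h)$. Given $v$, the vector $h$ is Gaussian with mean $W^\top v/N$ and covariance $I/N$.

The data law, with averages $\mean{\cdot}_\D$, is $P_{W^*}$. The columns of $W^*$ are $\sqrt\beta\,\xi^k$, with patterns $\xi^k\in\{\pm1\}^N$. For $K=1$ we assume $\beta>1$. For $K=2$ we assume $\xi^1\cdot\xi^2=\kappa N$, with $0<\kappa<1$ and $\beta(1-\kappa)>1$. Training is the exact gradient flow of the log-likelihood:
\begin{equation}\label{flow}
\dot W=SW-\nabla\log Z,\qquad S=N^{-1}\mean{vv^\top}_\D .
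\end{equation}
Solutions are global, since $\nabla\log Z=N^{-1}\mean{vv^\top}W$ grows at most linearly. The loss $\ell=N^{-1}(\log Z-\frac12\operatorname{tr}W^\top SW)$ satisfies $\dot\ell=-\|\dot W\|^2$.

\paragraph{Blocks.}
Multiplying $v_i$ and $w_i$ by $\xi^1_i$, we may assume that $\xi^1\equiv1$. Let $B_1$ be the set of sites where the patterns agree, and $B_2$ its complement. Their sizes are $N_k=\rho_kN$, with $\rho_{1,2}=(1\pm\kappa)/2$. Their indicators are the principal directions $\eta^1,\eta^2$ of~\cite{BBDS}. For $K=1$ we have $\rho_1=1$, and all terms involving block~2 are omitted.

Let $m_k$ and $\bar w_k$ be the averages of $v_i$ and $w_i$ over $B_k$, and put $y_i=w_i-\bar w_k$ for $i\in B_k$. Define
\[
a_k=\sqrt{\rho_k}\,\bar w_k,\quad g_k=|a_k|^2,\quad c=a_1\cdot a_2,\quad Y=\|y\|,\qquad
x_k=\sqrt{\rho_k}\,m_k,\quad \sigma_{kl}=\mean{x_kx_l}.
\]
Then $\|W\|^2=\sum_kg_k+Y^2$, and
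\begin{equation}\label{field}
W^\top v/N=\textstyle\sum_kx_ka_k+R,\qquad |R|\le Y .
\end{equation}
For bounded $\|W\|$, the exponent of $P_W(v)$ is therefore
\begin{equation}\label{energy}
\textstyle\sum_k\frac12N_kg_km_k^2+Nc\,x_1x_2+O(NY).
\end{equation}
If $Y=c=0$, the blocks are independent Curie--Weiss magnets at inverse temperatures $g_k$. The data are of this form, with $g_k=\beta_k:=K\beta\rho_k>1$.

In particular, data spins in different blocks are uncorrelated, and two distinct spins in $B_k$ have a common correlation $1-q_k$, with $0\le q_k\le2$. With $\lambda_k^N=\rho_k\mean{m_k^2}_\D$, the flow~\eqref{flow} reads
\begin{align}
\dot w_i&=\lambda_k^N\bar w_k+\frac{q_k}{N}\,y_i-\mean{h\tanh(w_i\cdot h)},\qquad i\in B_k,\label{row}\\
\dot a_k&=\lambda_k^Na_k-\mean{x_kh}=\lambda_k^Na_k-\textstyle\sum_l\sigma_{kl}a_l+O(Y).\label{a}
\end{align}
The second line is the block average of the first, combined with~\eqref{field}.

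\paragraph{Equilibrium.}
Let $M(g)$ be the largest solution of $m=\tanh(gm)$, and let $H(m)$ be the entropy of a spin with mean $m$. The function $gm^2/2+H(m)$ is maximal exactly at $\pm M(g)$, and these maxima are nondegenerate for $g>1$. The function $M$ is continuous and vanishes on $[0,1]$. It is smooth with $M'>0$ on $(1,\infty)$, and $M(g)^2\sim3(g-1)$ as $g\downarrow1$. Put
\[
\lambda_k=\rho_kM(\beta_k)^2,\qquad
\Phi(m)=\textstyle\sum_k\rho_k\big[\tfrac12g_km_k^2+H(m_k)\big]+c\,x_1x_2 .
\]
For $K=2$ we have $\lambda_1>\lambda_2>0$. Counting configurations gives the following lemma (Appendix~\ref{app:eq}).

\begin{lemma}\label{eq}
We have $\lambda_k^N=\lambda_k+O(N^{-1/3})$. Along any sequence with $N\to\infty$, $\|W\|$ bounded and $Y\to0$:
\begin{enumerate}
\item[(a)] $N^{-1}\log Z=\max\Phi+o(1)$;
\item[(b)] if $c\to0$, then $|m_k|-M(g_k)\to0$ in probability, so $\sigma_{kk}=\rho_kM(g_k)^2+o(1)$;
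\item[(c)] $c\,\sigma_{12}\ge c^2\sigma_{11}-c^4/\rho_2-o(1)$.
\end{enumerate}
\end{lemma}

\section{Theory of the learning dynamics}

We begin with the case $Y=c=0$, which contains the symmetric initial condition of~\cite{BBDS}. The blocks are independent, so $\sigma_{12}=0$. By~\eqref{row} and~\eqref{a}, the rows in each block stay equal and each $a_k$ moves along its own line. The product form is thus preserved, and for every $N$
\[
\dot g_k=2\rho_kg_k\big(\mean{m_k^2}_{\beta_k}-\mean{m_k^2}_{g_k}\big),
\]
where the subscript is the inverse temperature of a single magnet. As $N\to\infty$, the right side tends to $V_k(g_k)$, where
\[
V_k(g)=2g\big(\lambda_k-\rho_kM(g)^2\big).
\]
Let $\Gamma_k$ solve $\Gamma_k'=V_k(\Gamma_k)$ with $\Gamma_k(0)=1$. Then $\Gamma_k(s)=e^{2\lambda_ks}$ for $s\le0$, and $\Gamma_k$ increases to $\beta_k$ exponentially fast as $s\to\infty$. Each magnet crosses its critical point exactly once. We now show that generic small weights follow the same curves.

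Put $b_1=|a_1|$, and let $b_2$ be the distance from $a_2$ to the line $\mathbb Ra_1$. For a permutation $\pi$ of $B_2$, put
\[
d_i=\tfrac12(w_i+w_{\pi(i)}),\qquad \Delta^2=N^{-1}\textstyle\sum_{i\in B_2}|d_i|^2 .
\]
The number $\Delta$ measures how far the rows of block~2 are from being symmetric about the origin. Throughout, $C$ denotes constants independent of $N$. We assume that for some $\delta=\delta_N\to0$ with $\delta\ge N^{-C}$, the initial weights satisfy:
\begin{enumerate}
\item[(H1)] $\delta/C\le b_k\le|a_k|\le C\delta$;
\item[(H2)] $Y\le C\sqrt N\delta$ and $Y\to0$;
\item[(H3)] if $K=2$, then $Y\log N\to0$, and $\Delta\le C\delta^{1-\lambda_2/\lambda_1}$ for some $\pi$, which we fix.
\end{enumerate}
In~\cite{BBDS}, $a_1(0)=z/\sqrt N$ and $a_2(0)=\tilde z/\sqrt N$, and the remaining components are neglected. Our assumptions then hold for all linearly independent $z,\tilde z$, with $\pi$ the identity, even if remaining components of comparable size are kept. They also cover small independent Gaussian weights (Appendix~\ref{app:init}).

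\begin{theorem}\label{thm}
Assume (H1)--(H3), and let $t_k=\lambda_k^{-1}\log(1/b_k(0))$. As $N\to\infty$, the following hold uniformly for $0\le t\le N$.
\begin{enumerate}
\item[(i)] \emph{Growth.} There are times $\tau_k=t_k+o(1)$ such that $b_k(t)=(1+o(1))\,b_k(0)e^{\lambda_kt}$ for $t\le\tau_k$. For $t\le\tau_1$, also $a_k(t)=e^{\lambda_kt}(a_k(0)+o(\delta))$ and $\|y(t)-y(0)\|\le o(1)Y(0)$.
\item[(ii)] \emph{Trajectory.} $Y\to0$, $c\to0$ and $g_k(t)=\Gamma_k(t-t_k)+o(1)$.
\item[(iii)] \emph{Lumps.} The law of $(m_k)_k$ is at Wasserstein distance $o(1)$ from that of $\big(\pm M(\Gamma_k(t-t_k))\big)_k$ with independent fair signs. So one lump splits into two at $t_1$, and for $K=2$ these split into four at $t_2$.
\item[(iv)] \emph{Criticality.} At time $t_k+s$, with $s$ fixed, the limit of $|m_k|$ is $0$ for $s\le0$ and behaves as $\sqrt{6\lambda_ks}$ for $s\downarrow0$. For $s<0$, the susceptibility of block $k$ in the limit $N\to\infty$ is $1/(1-\Gamma_k(s))$. Each transition is thus of second order, with exponent $\gamma=1$.
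\item[(v)] \emph{Recovery.} If $t-t_K\to\infty$, then $\|W(t)-W^*O\|\to0$ for suitable orthogonal matrices $O$. Moreover $N^{-1}\mathrm{KL}(P_{W^*}\,\|\,P_W)\to0$, for the visible laws, at time $t$ and all later times.
\end{enumerate}
\end{theorem}

For $K=1$, the rate is $\lambda_1=M(\beta)^2$. For $K=2$, in the notation $r=M(\beta_1)$, $p=M(\beta_2)$ of~\cite{BBDS},
\[
t_1=\frac{\log(N/|z|^2)}{r^2(1+\kappa)},\qquad
t_2=\frac{\log(N/|\tilde z_\perp|^2)}{p^2(1-\kappa)},
\]
where $\tilde z_\perp$ is the part of $\tilde z$ orthogonal to $z$. The final lumps are centred at $\pm r\eta^1\pm p\eta^2$, whose sign vectors are $\pm\xi^1,\pm\xi^2$.

In the proof we use that $t_k=\lambda_k^{-1}\log(1/\delta)+O(1)=O(\log N)$. Hence $t_2-t_1\to\infty$, and $e^{\lambda_k^Nt}\sim e^{\lambda_kt}$ for $t\le t_K+1$.

\subsection{Learning the first feature through a phase transition}

\paragraph{Step 1: the weights stay bounded and $Y$ stays small.}
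The $y_i$ sum to zero on each block. By~\eqref{row} and the monotonicity of $\tanh$,
\[
\frac12\frac{d}{dt}Y^2\le\frac2NY^2-\frac1N\sum_k\sum_{i\in B_k}
\big\langle(y_i\cdot h)\,[\tanh(w_i\cdot h)-\tanh(\bar w_k\cdot h)]\big\rangle\le\frac2NY^2 .
\]
Thus $Y(t)\le e^2Y(0)$ on $[0,N]$. Now keep in $Z$ a single configuration that is constant on each block and has $c\,x_1x_2\ge0$. This gives
\[
\ell\ge\tfrac12\textstyle\sum_k(\rho_k-\lambda_k^N)g_k-Y^2/N .
\]
Since $\lambda_k<\rho_k$ and $\ell\le\ell(W(0))\le\log2+o(1)$, the norm $\|W\|$ is bounded. So is $\mean{|h|^2}\le\|W\|^2+K/N$. Lemma~\ref{eq} therefore applies uniformly on $[0,N]$, and~\eqref{a} gives
\begin{equation}\label{g}
\dot g_k=V_k(g_k)+o(1)\quad\text{on any time interval on which $c\to0$ uniformly.}
\end{equation}

\paragraph{Step 2: the linear regime.}
The density of $h$ is proportional to $e^{-N|h|^2/2}\prod_i\cosh(w_i\cdot h)$. Integration by parts and $u\tanh u\le u^2$ give
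\[
\mean{|h|^2}=\frac KN+\frac1N\sum_i\mean{(w_i\cdot h)\tanh(w_i\cdot h)}\le\frac KN+\|W\|^2\mean{|h|^2}.
\]
Let $\tau_1$ be the first time at which $\|W\|^2=1-N^{-1/3}$, or $t_1+1$ if that is earlier. Up to $\tau_1$ we have $\mean{|h|^2}\le KN^{-2/3}$. Since $\tanh$ is $1$-Lipschitz, $|\mean{x_k\mid h}|\le(|a_k|+Y)|h|$, and \eqref{row} and~\eqref{a} give
\[
|\dot a_k-\lambda_k^Na_k|\le CN^{-2/3}(|a_k|+Y),\qquad \|\dot y\|\le CN^{-2/3}Y .
\]
By Gr\"onwall's inequality and (H2), $e^{-\lambda_k^Nt}a_k$ changes by at most $CN^{-2/3}(\delta\log N+\sqrt N\delta)=o(\delta)$. This proves the estimates in (i) up to time $\tau_1$. It also shows that on $[0,\tau_1]$ both $g_1$ and $\|W\|^2$ equal $e^{2\lambda_1(t-t_1)}+o(1)$, while $a_2\to0$. Hence $\tau_1=t_1+o(1)$ and $g_1(\tau_1)\to1$, and (ii) holds up to $\tau_1$.

\paragraph{Step 3: saturation.}
The same fact describes what happens after either transition.

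\begin{lemma}\label{ode}
If $g(\tau)\to1$ and $\dot g=V_k(g)+o(1)$ uniformly on $[\tau,T]$, then $g(t)=\Gamma_k(t-\tau)+o(1)$ uniformly on $[\tau,T]$, however long this interval is.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. On $[\frac12,\beta_k-\epsilon]$, the function $V_k$ has a positive lower bound. So $\frac d{dt}\Gamma_k^{-1}(g)=1+o(1)$ until $g$ reaches $\beta_k-\epsilon$, and this stage has bounded length. Afterwards $g$ cannot leave $[\beta_k-\epsilon,\beta_k+\epsilon]$, because $V_k$ points inward at both ends. By then $\Gamma_k(t-\tau)$ is within $\epsilon+o(1)$ of $\beta_k$.
\end{proof}

For $K=1$ we have $c=0$, so~\eqref{g} and Lemma~\ref{ode} complete the proof of (i) and (ii).

\subsection{Learning the second feature through a further transition}

\paragraph{Step 4: the second block cannot grow too early.}
The $d_i$ have average $\bar w_2$, so $g_2\le\Delta^2$. Since $\tanh$ is odd, increasing and $1$-Lipschitz, $\tanh u+\tanh u'$ has the sign of $u+u'$ and modulus at most $|u+u'|$. Pairing $i$ with $\pi(i)$ and using~\eqref{row}, we obtain
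\begin{equation}\label{pair}
|\mean{x_2\mid h}|\le\Delta|h|,\qquad
\frac12\frac d{dt}\Delta^2\le\lambda_2^Ng_2+\frac2N(\Delta^2-g_2)\le\lambda_2^N\Delta^2 .
\end{equation}
Up to $\tau_1$, use the middle expression together with Step~2 and (H3). This gives $\Delta(\tau_1)\le C\delta^{1-\lambda_2/\lambda_1}\le C\delta e^{\lambda_2\tau_1}$. After $\tau_1$, the last expression gives
\begin{equation}\label{upper}
|a_2|\le\Delta\le C\delta e^{\lambda_2t}\qquad(\tau_1\le t\le t_2+1).
\end{equation}
In particular, $c\to0$ uniformly up to the time $t_*=(t_1+t_2)/2$.

\paragraph{Step 5: the blocks stay decoupled.}
By~\eqref{a},
\[
\dot c=(\lambda_1+\lambda_2-\sigma_{11}-\sigma_{22})\,c-(g_1+g_2)\,\sigma_{12}+o(1).
\]
Lemma~\ref{eq}(c) then gives, on $[0,N]$ and for some $\zeta_N\to0$,
\begin{equation}\label{barrier}
c\,\dot c\le c^2\big[\lambda_1+\lambda_2-(1+g_1)\sigma_{11}+Cc^2\big]+\zeta_N .
\end{equation}
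Choose $\epsilon_N\to0$ so slowly that $\zeta_N=o(\epsilon_N^2)$ and $|c|<\epsilon_N$ on $[0,t_*]$. Suppose that, for infinitely many $N$, $|c|$ first reaches $\epsilon_N$ at a time $T\le N$. Then~\eqref{g} and Lemma~\ref{ode} apply to $g_1$ on $[\tau_1,T]$. Since $T-\tau_1\to\infty$, we get $g_1(T)\to\beta_1$ and $\sigma_{11}(T)\to\lambda_1$. At time $T$, \eqref{barrier} becomes
\[
c\,\dot c\le\epsilon_N^2\big(\lambda_2-\beta_1\lambda_1+o(1)\big)<0,
\]
because $\beta_1>1$ and $\lambda_1>\lambda_2$. This is impossible at a first hitting time. Hence $c\to0$ on all of $[0,N]$, and Lemma~\ref{ode} proves (ii) for $g_1$.

\paragraph{Step 6: the second critical time.}
Let $\tau_2$ be the first time at which $g_2=1$, or $t_2+1$ if that is earlier. On $[\tau_1,\tau_2]$ we have $g_1\ge\frac12$, and $\sigma_{22}\to0$ uniformly by Lemma~\ref{eq}(b). Let $n(t)$ be a continuous unit normal to $a_1(t)$, oriented so that $b=n\cdot a_2$ is positive at $\tau_1$. Then $|b|=b_2$. Since $\dot n=-(n\cdot\dot a_1)a_1/g_1$, equation~\eqref{a} gives
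\[
\dot b=\lambda_2^Nb-\big\langle(x_2-c\,x_1/g_1)\;n\cdot h\big\rangle .
\]
By~\eqref{pair} and $|c|/g_1\le2\Delta$, the first factor in the average has conditional mean at most $\Delta(|h|+2)$ in modulus, given $h$. By~\eqref{field}, $n\cdot h$ is $bx_2+n\cdot R$ plus a centred Gaussian of variance $1/N$. The Cauchy--Schwarz inequality yields
\[
|\dot b-\lambda_2^Nb|\le C\Delta\big(\Delta\sqrt{\sigma_{22}}+Y+N^{-1/2}\big).
\]
Insert~\eqref{upper}, integrate, and recall that $\delta e^{\lambda_2t_2}=O(1)$. On $[\tau_1,\tau_2]$, the quantity $e^{-\lambda_2^Nt}b$ changes by at most
\[
C\delta\big(\sup\sqrt{\sigma_{22}}+(Y(0)+N^{-1/2})\log N\big)=o(\delta).
\]
With Step~2, this gives $b_2(t)=(1+o(1))\,b_2(0)e^{\lambda_2t}$ up to $\tau_2$. Therefore
\[
g_2=b^2+c^2/g_1=e^{2\lambda_2(t-t_2)}+o(1)\qquad(\tau_1\le t\le\tau_2).
\]
It follows that $\tau_2=t_2+o(1)$ and $g_2(\tau_2)=1$. After $\tau_2$ we apply~\eqref{g} and Lemma~\ref{ode}. This completes (i) and (ii).

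\subsection{Splitting of the measure and end of the training}\label{sec:lumps}

By (ii) and Lemma~\ref{eq}(a),
\begin{equation}\label{loss}
\ell(W(t))=\sum_k\ell_k\big(\Gamma_k(t-t_k)\big)+o(1),\qquad
\ell_k(g)=\rho_k\max_m\big[\tfrac12gm^2+H(m)\big]-\tfrac12\lambda_kg .
\end{equation}

\paragraph{Proof of (iii).}
Lemma~\ref{eq}(b) locates the lumps, and the symmetry $v\mapsto-v$ gives opposite lumps equal mass. It remains to show that $\sigma_{12}\to0$ when $K=2$ and $t\ge t_1$. We do so by computing the speed of the flow in two ways. Put
\[
Q(t)=\textstyle\sum_k\Gamma_k\big(\lambda_k-\rho_kM(\Gamma_k)^2\big)^2,\qquad\Gamma_k=\Gamma_k(t-t_k).
\]
These functions are equicontinuous. Since $\ell_k'=\frac12(\rho_kM^2-\lambda_k)$, the sum in~\eqref{loss} has derivative $-Q$.

The function $\log Z$ is convex in $W$, and $S\preceq I$ because $S$ is positive semidefinite with trace~$1$. Differentiating~\eqref{flow} therefore gives $\frac d{dt}\|\dot W\|^2\le2\|\dot W\|^2$. For fixed $u>0$, it follows that
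\[
\|\dot W(t)\|^2\le\frac{e^{2u}}u\big[\ell(W(t-u))-\ell(W(t))\big]=\frac{e^{2u}}u\int_{t-u}^tQ+o(1).
\]
Letting $u\to0$ after $N\to\infty$, we get $\|\dot W\|^2\le Q+o(1)$. On the other hand, \eqref{a} and $c\to0$ give
\[
\|\dot W\|^2\ge|\dot a_1|^2+|\dot a_2|^2=Q+(g_1+g_2)\,\sigma_{12}^2+o(1).
\]
As $g_1\ge1-o(1)$, we conclude that $\sigma_{12}\to0$.

\paragraph{Proof of (iv).}
The claim about $|m_k|$ follows from (iii), $\Gamma_k'(0)=2\lambda_k$ and $M(g)^2\sim3(g-1)$. Now add a field $\theta\sum_{i\in B_k}v_i$, with $\theta>0$, to the exponent. This adds $\theta\rho_km_k$ to $\Phi$. By (ii) and the count in Appendix~\ref{app:eq}, $\mean{m_k}$ converges to the positive solution of $m=\tanh(\Gamma_k(s)m+\theta)$. The susceptibility is the derivative of this solution at $\theta=0^+$. For $s<0$ it equals $1/(1-\Gamma_k(s))\sim1/(2\lambda_k|s|)$. Appendix~\ref{app:chi} obtains the same value from the correlation function, which is the quantity computed in~\cite{BBDS} at the first transition.

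\paragraph{Proof of (v).}
By (ii), $Y\to0$, and the Gram matrix of the $a_k$ tends to $\operatorname{diag}(\beta_k)$. This is the corresponding Gram matrix of $W^*$, which gives the orthogonal matrices $O$. The divergence per spin equals $\ell(W)-\ell(W^*)$. It tends to zero by~\eqref{loss} and Lemma~\ref{eq}(a), and it is nonincreasing in time. The theorem is proved.\qed

\paragraph{Extensions and limitations.}
The exact reduction for $Y=c=0$ works for any number of independent blocks with mutually orthogonal $a_k$, and gives one transition per block. The theorem concerns the setting analysed in~\cite[Section~4]{BBDS}: Gaussian hidden units, one or two patterns, exact data averages and small initial weights. We make no claim about binary hidden units, general families of three or more patterns, or the experiments on real data.

\section{Conclusions}

In this model, training cools a collection of Curie--Weiss magnets, each at a rate set by the corresponding eigenvalue of the data covariance. A transition occurs whenever one of them crosses its critical point. The magnets stay decoupled because the learned mode damps their coupling at rate $\beta_1\lambda_1$, while the data amplify it only at rate $\lambda_2$.

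\appendix

\section{Proof of Lemma~\ref{eq}}\label{app:eq}

By~\eqref{energy} and Stirling's formula, the configurations with block magnetizations $m$ have total weight
\[
\exp\big(N\Phi(m)+O(NY+\log N)\big).
\]
There are at most $(N+1)^2$ values of $m$, and they form a grid of mesh $O(1/N)$. This proves (a). For the data, $Y=0$ and the maxima of $\Phi$ are nondegenerate. The points farther than $N^{-1/3}$ from them then have total probability at most $N^Ce^{-N^{1/3}/C}$, which gives the estimate on $\lambda_k^N$.

For (b) and (c), we may pass to a subsequence along which $(g_1,g_2,c)$ converges. The same count shows that $m$ concentrates on the maximizers of the limiting $\Phi$. If $c=0$, these have $m_k=\pm M(g_k)$, which proves (b).

In general, put $u=c\,x_1/\sqrt{\rho_2}$. A maximizer has $um_2\ge0$, since otherwise reversing $m_2$ would increase $\Phi$. It is interior, since $H'=-\operatorname{artanh}$ is infinite at $\pm1$, so it satisfies $\operatorname{artanh}m_2=g_2m_2+u$. Hence $|m_2|\ge\tanh|u|$, and
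\[
c\,x_1x_2=\rho_2um_2\ge\rho_2(u^2-u^4)\ge c^2x_1^2-c^4/\rho_2 .
\]
Averaging proves (c).

\section{Susceptibility from the correlations}\label{app:chi}

Suppose that $\|W\|\le1-\epsilon$ and $\max_i|w_i|=o(\sqrt N)$, and put $G=W^\top W/N$. The vector $f=\sqrt Nh$ has density proportional to
\[
\exp\Big(\textstyle\sum_i\log\cosh(w_i\cdot f/\sqrt N)-\frac12|f|^2\Big).
\]
The exponent is at most $-\epsilon|f|^2/2$, and for fixed $f$ it equals $-\frac12f^\top(I-G)f+o(1)$. Given $f$, the variable $\sqrt{N_1}\,m_1$ has mean $a_1\cdot f+O(|f|^2/\sqrt N)$ and variance $1-O(|f|^2/N)$. Dominated convergence gives
\[
N_1^{-1}\textstyle\sum_{i,j\in B_1}\mean{v_iv_j}=1+a_1^\top(I-G)^{-1}a_1+o(1).
\]
For $K=1$, this is the formula of~\cite{BBDS}, up to normalization and the diagonal contribution~$1$. At time $t_1+s$ with $s<0$, part (ii) gives the hypotheses and $G=a_1a_1^\top+o(1)$. The limit is then $1/(1-\Gamma_1(s))$.

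\section{Gaussian initial weights}\label{app:init}

Let the entries of $W(0)$ be independent centred Gaussians with standard deviation $\varepsilon\ge N^{-C}$. Assume $\varepsilon\to0$ if $K=1$, and $\varepsilon\log N\to0$ if $K=2$. Take $\delta=\varepsilon/\sqrt N$. The vectors $a_k/\delta$ are independent standard Gaussians, and $\mathbb EY^2\le K\varepsilon^2$.

To bound $\Delta$ we use Ledoux's matching estimate~\cite{Ledoux}, as stated in~\cite{Tal}. For two independent standard Gaussian samples $X,X'$ of size $n\ge2$ in $\mathbb R^2$,
\[
\mathbb E\min_\pi\textstyle\sum_i|X_i-X'_{\pi(i)}|^2\le C\log^2n .
\]
Match the rows of block~2 with an independent copy, match that copy with the negatives of the rows, and compose the two matchings. This gives $\mathbb E\min_\pi\Delta^2\le C\delta^2\log^2N$, and $\delta\log N=o(\delta^{1-\lambda_2/\lambda_1})$.

So (H1)--(H3) hold with probability arbitrarily close to one when $C$ is large, and the conclusions of Theorem~\ref{thm} hold in probability. If $\log(1/\varepsilon)=o(\log N)$, then $t_k\sim(\log N)/(2\lambda_k)$, which are the time scales of~\cite{BBDS}. The matching estimate serves only for this example and is not used in the proof of the theorem.

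\end{document}
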